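# Which Network Statistics Are Size Consistent? A Classification under Node and Message Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A snapshot of a communication network shows $m$ sampled messages among $n$ sampled nodes. La Fond, Neville and Gallagher asked for statistics that are not confounded by these two counts. We determine which properties of the underlying network can be estimated, uniformly over networks, when the sizes grow at prescribed regular rates and $m$ is fixed up to a constant factor. We assume that link weights are bounded and that no node carries more than a constant times the average traffic.

An explicit inequality singles out a family of *visible* weighted motifs. For dense networks of unrestricted size, an arbitrary statistic can be estimated if and only if it is asymptotically a uniform limit of polynomials in the visible motif densities. For sparse networks, at any level of sparsity, the same criterion holds for continuous functions of finitely many motif densities. As a consequence we obtain the exact order of the number of messages needed for every motif. This number can be far smaller than the number needed to see one copy of the motif.

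**Table 1. Glossary of terms**

| Term | Meaning |
|---|---|
| $w,\ N,\ d$ | Population weight matrix, its number of nodes, its mean row sum |
| $K$ | Fixed bound on weights and on row sums divided by $d$ |
| $n,\ m$ | Numbers of nodes and messages in a snapshot |
| $D=nd/N$ | Nominal degree after node sampling |
| $\rho=\min\{1,m/(nD)\}$ | Message rate per link, capped at 1 |
| $k_e$ | Multiplicity of the link $e$ of a motif |
| $v(J),\ k(J)$ | Number of nodes and total multiplicity of a set of links $J$ |
| $\beta(F)$ | Cycle rank of a connected graph: links minus nodes plus one |
| $t_H(w)$ | Density of the motif $H$ |
| $\Vert X\Vert_\square$ | Cut norm: the maximum of $f^{\mathsf T}Xg$ over sign vectors $f,g$ |
| $\Vert\mu\Vert_1$ | Total mass of the absolute value of a signed measure |

## 1 Introduction

An anomaly detector for a dynamic network compares snapshots with different numbers of nodes and messages. La Fond, Neville and Gallagher [1] showed that common statistics respond to these counts even when the underlying network is unchanged. They modelled a snapshot as a sample of nodes followed by a sample of messages. They called a statistic *Size Consistent* if it converges to a property of the underlying network, and they examined a list of statistics one at a time.

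Their limit sends the number of messages to infinity first, so every link weight eventually becomes known. In a daily snapshot, however, many links carry no message at all. A detector needs to know which properties can be recovered at the size it has, by any method.

One might guess that a pattern can be measured exactly when it occurs often in the snapshot. This is false. In a dense network a 4-clique needs order $n^{4/3}$ messages to appear, but its density can be estimated once $m/n\to\infty$. The correct rule divides the links of a pattern into *common* and *rare* ones. Only the rare links must be observed together, because the common links can be filled in by estimation. We call the patterns that meet this requirement *visible*. Our main results say that, in the settings listed below, visible patterns account for everything that can be estimated.

The two ends of the range of sizes have been studied. When the links among the sampled nodes are seen exactly, the estimable parameters of dense graphs were characterized by Borgs, Chayes, Lovász, Sós and Vesztergombi [2]. The limit theory for weighted graphs is due to Lovász and Szegedy [3]. Levin and Chandrasekaran [4] treat parameters that can be estimated from a constant number of sampled edges.

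Between these ends, Klusowski and Wu [5] found minimax rates for motif counts under node sampling alone, with lower bounds obtained by matching subgraph counts. Graphons can be estimated when the average degree diverges [6]. Bollobás and Riordan [7] studied when two sparse random graph models have the same tree counts. Dan [8] determined how many unaligned graphs are needed to detect a planted partition. These works do not classify the estimable statistics when both nodes and messages are sampled.

Under the boundedness and regularity assumptions of Section 2, our contributions are:

- We construct a Size Consistent estimator for every visible motif density (Theorem 1).
- For sparse networks, we prove that a continuous function of finitely many motif densities is Size Consistent exactly when it depends, asymptotically, only on the visible ones (Theorem 2).
- For dense networks of unrestricted size, we classify all Size Consistent statistics, with no continuity assumption (Theorem 3).
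- We give a formula for the message threshold of every motif (Theorem 4) and apply it to clustering and to the degree distribution.

## 2 Problem Definition and Data Model

Fix $K>1$. A *population* with integer parameters $1\le d\le N$ is a symmetric $N\times N$ matrix $w$ with zero diagonal such that

$$0\le w_{ij}\le K,\qquad \sum_j w_{ij}\le Kd,\qquad \sum_{i,j}w_{ij}=Nd. \tag{1}$$

The probability matrix of [1] is $P^*=w/(Nd)$. One example is the adjacency matrix of a graph with mean degree $d$ and maximum degree at most $Kd$. A *statistic* is a real function of the population.

A snapshot is generated as in [1]:

- Select a set $V$ of $n$ nodes uniformly at random, and number them $1,\dots,n$ in random order.
- Draw $m$ independent messages. Each falls on a pair in $V$ with probability proportional to $w_{ij}$. If $V$ spans no weight, the snapshot is empty.
- Record the number of messages on each pair.

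**Problem definition:** Given the rates at which the sizes grow, determine the statistics that can be estimated from one snapshot.

Put $D=nd/N$ and $\rho=\min\{1,m/(nD)\}$. A *scale* is a sequence of sizes with $n,m,nD\to\infty$, of one of two kinds.

- In a **sparse scale**, each term specifies $(N,d,n,m)$. We require $d/N\to0$, with $d$ either constant or tending to infinity.
- In a **dense scale**, each term specifies $(n,m)$. All populations with $d=N\ge n$ are allowed, so $D=n$.

We assume that $D\rho^b$ and $nD^a\rho^b$ converge in $[0,\infty]$ for all integers $a,b\ge0$. This regularity holds for power laws and can always be arranged by passing to a subsequence. Limits are taken along the scale. Constants $C$ do not depend on the term of the scale.

A *motif* $H$ is a connected simple graph with at least one link, in which each link $e$ has an integer multiplicity $k_e\ge1$. With the normalization of Frenkel [9], its density is

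$$t_H(w)=\frac1{Nd^{\,v(H)-1}}\sum_{\phi\text{ injective}}\ \prod_{e=ab\in H}w_{\phi(a)\phi(b)}^{\,k_e}.$$

Summing along a spanning tree gives $t_H\le K^{k(H)}$. The motif with one link of multiplicity 1 is the *edge*, and $t_{\rm edge}=1$ for every population.

## 3 Properties of the Test Statistic

### 3.1 Size Consistency

**Definition 1.** A statistic $S$ is *Size Consistent* at a scale if, for every constant $c>0$, some estimator $\widehat S$ based on $n$ nodes and $\lceil cm\rceil$ messages satisfies

$$\sup_w\ \mathbb P\big(|\widehat S-S(w)|>\varepsilon\big)\to0\qquad\text{for every }\varepsilon>0.$$

The estimator may be randomized and may depend on $K$, $c$ and the scale. Otherwise $S$ is *Size Inconsistent*.

The factor $c$ means that only the order of the message volume is specified. We do not address effects that depend on the constant, such as the detection threshold in block models [10].

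**Definition 2.** A multiplicity $k$ is *common* if $D\rho^k\to\infty$, and *rare* otherwise. A link is common or rare according to its multiplicity. A motif $H$ is *visible* if every nonempty set $J$ of its rare links, connected or not, satisfies

$$nD^{\,v(J)-1}\rho^{\,k(J)}\to\infty. \tag{2}$$

A set $J$ of rare links for which this quantity stays bounded is a *witness* that $H$ is invisible.

The edge is always visible. If $H$ is visible and $J$ is a possibly empty set of its rare links, then

$$nD^{\,r-1}\rho^{\,k(J)}\to\infty\qquad\text{for }\max\{1,v(J)\}\le r\le v(H). \tag{3}$$

This is clear when $D\to\infty$. When $D$ is bounded, every link is rare, and (3) follows from (2) with $J=H$.

We first control node sampling. Let $Y_F$ be the density of $F$ in the submatrix $w[V]$, normalized with $(n,D)$ in place of $(N,d)$.

**Lemma 1.** If $w$ satisfies the two upper bounds in (1), then

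$$\mathbb EY_F=(1+O(1/n))\,t_F,\qquad \operatorname{Var}Y_F\le C\sum_{r=1}^{v(F)}\frac1{nD^{r-1}}.$$

*Proof.* A given set of $r$ nodes is sampled with probability $(1+O(1/n))(n/N)^r$. This gives the mean. It also shows that pairs of maps with disjoint images contribute at most $(1+O(1/n))t_F^2$ to the second moment. Two maps that share $r\ge1$ nodes form a motif on $2v(F)-r$ nodes. Such pairs contribute at most $CnD^{2v(F)-r-1}/(nD^{v(F)-1})^2$. □

The next lemma lets us fill in common links. It measures the cut norm against $nD$, so it applies to sparse matrices. We use Grothendieck's inequality: for vectors $f_i,g_j$ of length at most 1,

$$\Big|\sum_{i,j}X_{ij}\langle f_i,g_j\rangle\Big|\le2\|X\|_\square .$$

Guédon and Vershynin [11] used this inequality, together with a cut norm bound on the noise, for community detection in sparse graphs.

Fix $L$ and $v$. Let $\mathcal C$ be the set of symmetric $n\times n$ matrices with zero diagonal and entries in $[0,L]$ whose row sums $r_i$ satisfy $\sum_i(r_i/D)^{2v}\le Ln$. For a connected graph $F$ with a matrix $X_e\in\mathcal C$ on each link, put

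$$\tau_F(X)=\frac1{nD^{v(F)-1}}\sum_{x\in[n]^{V(F)}}\ \prod_{e=ab}X_e(x_a,x_b).$$

**Lemma 2.**

(a) If $v(F)\le2v$, then $\tau_F(X)\le C$. Parallel links are allowed.

(b) If $F$ is simple, $v(F)=v$ and $R\ge1$, then

$$|\tau_F(X)-\tau_F(X')|\le\frac CR+CR^{v}\max_e\frac{\|X_e-X'_e\|_\square}{nD}.$$

*Proof.* (a) Keep a spanning tree, with $j$ links, and bound the other factors by $L$. Replace each remaining matrix by $M=\sum_eX_e$, and let $r_i$ be the row sums of $M$. We may discard zero rows. The measure

$$\prod_{ab}M(x_a,x_b)\Big/\prod_a r_{x_a}^{\deg a-1}$$

has all its one-node marginals equal to $r$. Since $\sum_a(\deg a-1)=j-1$, Hölder's inequality bounds the sum over the tree by $\sum_ir_i^j\le CnD^j$. This step is Sidorenko's inequality for trees [12].

(b) Call a node bad if one of the matrices has row sum above $RD$ there. There are at most $Cn/R^2$ bad nodes. Apply Cauchy–Schwarz, and then (a) to two copies of $F$ glued at a node. This shows that maps meeting a bad node contribute at most $C/R$. Delete the bad nodes, which does not increase any cut norm.

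Now change the matrices one link at a time. The change at $e=ab$ equals

$$\frac1{nD}\sum_{i,j}(X_e-X'_e)(i,j)\prod_QM_Q(i,j).$$

Here $Q$ ranges over the node sets of the components of $F-\{a,b\}$, and

$$M_Q(i,j)=D^{-|Q|}\sum_{x_Q}\alpha(x_Q)\,\alpha_a(i,x_Q)\,\alpha_b(j,x_Q).$$

The three factors are the products over the links inside $Q$, from $Q$ to $a$, and from $Q$ to $b$.

If $Q$ is attached to only one of $a,b$, then $M_Q$ depends on one variable and is at most $CR^{|Q|}$. Otherwise $M_Q(i,j)=\langle f_i,g_j\rangle$, where

$$f_i=D^{-|Q|/2}\sqrt\alpha\,\alpha_a(i,\cdot),\qquad g_j=D^{-|Q|/2}\sqrt\alpha\,\alpha_b(j,\cdot).$$

Summing along spanning trees of $Q\cup\{a\}$ and $Q\cup\{b\}$ bounds both squared lengths by $CR^{|Q|}$. Take tensor products over $Q$ and apply Grothendieck's inequality. □

**Theorem 1. Visible Motifs Are Size Consistent.** At every sparse or dense scale, $t_H$ is Size Consistent for each visible motif $H$.

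*Proof.* Fix $c$ and any sequence of populations. Put $m'=\lceil cm\rceil$, $v=v(H)$ and $Y=Y_{\rm edge}$. By Lemma 1 and (3), $Y=1+o_P(1)$ and $Y_H=t_H+o_P(1)$. It therefore suffices to estimate $Y_H/Y^{k(H)}$, and we may assume $Y\ge1/2$. Let $u=w[V]/Y$, and let $u^{(k)}$ be its entrywise $k$th power.

Take two disjoint batches of messages, with independent Poisson sizes of mean $m'/4$. They are available with probability tending to one. Given $V$, their counts $A_{ij},A'_{ij}$ are independent Poisson variables with mean $\lambda u_{ij}$, where $\lambda=m'/(2nD)\ge c\rho/2$.

Using falling factorials, define $B_k(i,j)=(A_{ij})_k/\lambda^k$, and define $B'_k$ from $A'$ in the same way. The identity $(A)_k(A)_l=\sum_p\binom kp\binom lp\,p!\,(A)_{k+l-p}$ gives

$$\mathbb EB_k=u^{(k)},\qquad \mathbb E\,B_k(i,j)B_l(i,j)\le C\rho^{-\min(k,l)}u_{ij}. \tag{4}$$

*Common links.* Suppose $H$ has a common link, so that $D\to\infty$. By Lemma 1, the mean of the $2v$th powers of the row sums of $w[V]/D$ is a star density plus $o_P(1)$. It is thus at most $K^{2v}+o_P(1)$. For a suitable constant $L$, the matrix $u$ and all the $u^{(k_e)}$ lie in $\mathcal C$ with probability tending to one.

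For each common multiplicity $k$ of $H$, let $\widehat u_k\in\mathcal C$ minimize the cut distance to $B'_k$. The matrix $\Xi=B'_k-u^{(k)}$ has independent centred entries above the diagonal. After symmetrization by random signs, its cut norm is a maximum of $4^n$ sub-Gaussian sums. Hence

$$\mathbb E\|\Xi\|_\square\le C\Big(n\sum_{i,j}\mathbb E\,\Xi_{ij}^2\Big)^{1/2}\le\frac{CnD}{\sqrt{D\rho^k}}=o(nD).$$

It follows that $\|\widehat u_k-u^{(k)}\|_\square=o_P(nD)$.

*The estimator.* Put $X_e=\widehat u_{k_e}$ on common links and $X_e=B_{k_e}$ on rare links. Define

$$\widehat t_H=\frac1{nD^{v-1}}\sum_{\phi:V(H)\to[n]\text{ injective}}\ \prod_{e=ab}X_e(\phi(a),\phi(b)). \tag{5}$$

Condition on $V$ and $A'$. The mean of (5) is obtained by replacing each $B_k$ with $u^{(k)}$. If there are no common links, this is exactly $Y_H/Y^{k(H)}$. Otherwise, non-injective maps contribute $O(1/D)$ by Lemma 2(a). Lemma 2(b), with $R\to\infty$ slowly, then shows that the mean is $Y_H/Y^{k(H)}+o_P(1)$.

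The terms of two maps $\phi,\phi'$ are uncorrelated unless some pair of nodes carries a rare link under both. Let $J$ be the set of rare links of $H$ that $\phi$ sends to such pairs, and suppose the two images share $r\ge v(J)$ nodes. By (4), the covariance is at most $C\rho^{-k(J)}$ times a product of entries of $u$ and the $\widehat u_k$. This product runs over the union of the two images, which is connected and has $2v-r$ nodes.

For each overlap pattern, these products sum to $O_P(nD^{2v-r-1})$. This follows from Lemma 2(a) if there are common links, and from the mean in Lemma 1 otherwise. The conditional variance is therefore a sum of finitely many terms

$$O_P\Big(\frac1{nD^{r-1}\rho^{k(J)}}\Big),$$

each of which tends to zero by (3). □

### 3.2 Size Inconsistency

For lower bounds we give the observer more information. Put $m'=\lceil cm\rceil$ and $\lambda=4m'/(nD)$. A *Poisson observation* retains each node independently with probability $\min\{1,2n/N\}$. It then places independent $\mathrm{Poi}(\lambda w_{ij})$ counts on the retained pairs.

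**Lemma 3.** Suppose $w$ satisfies the upper bounds in (1) and $t_{\rm edge}(w)\to1$. A snapshot with $m'$ messages can be simulated from a Poisson observation, with failure probability $o(1)$ uniformly in $w$. The same holds if exactly $n$ uniformly chosen nodes are retained.

*Proof.* With high probability at least $n$ nodes are retained. Choose $n$ of them uniformly. Their total count is Poisson with mean $2m'Y_{\rm edge}$, which exceeds $m'$ with high probability by Lemma 1. Choose $m'$ of these messages uniformly. □

Our main tool is a form of the polymer expansion of statistical mechanics. It compares two hidden-variable models directly, without requiring either to be close to a model with independent links.

Consider a finite set of nodes with independent hidden variables $z_i$. Given these variables, the counts on pairs are independent with laws $\nu_{ij}+\delta_{ij}(z_i,z_j)$. Here $\nu_{ij}$ is a fixed probability law and $\delta_{ij}$ is a signed measure. Let $P$ be the resulting law of the counts. For each connected simple graph $F$ on a subset of the nodes, with at least one link, put

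$$\kappa_F=\mathbb E\bigotimes_{ij\in F}\delta_{ij}(z_i,z_j).$$

**Lemma 4.** Let $P'$ be a second model of this form with the same $\nu_{ij}$. Then

$$\|P-P'\|_1\le2\Sigma,\qquad\text{where }\ \Sigma=\sum_F\|\kappa_F-\kappa'_F\|_1 .$$

*Proof.* Expand the product that defines $P'$, and split the pairs that receive $\delta'$ into connected components. By independence, $P'$ is a sum over families of node-disjoint connected graphs. Each graph $F$ in the family carries $\kappa'_F$, and every other pair carries $\nu_{ij}$.

Write $\kappa'_F=\kappa_F+(\kappa'_F-\kappa_F)$ and expand again. Group the terms by the subfamily $\mathcal A$ that receives the difference. For fixed $\mathcal A$, the sum over the remaining graphs is exactly the law, under the first model, of the counts among the nodes outside $\mathcal A$. This law has norm one. The group therefore has norm $\prod_{F\in\mathcal A}\|\kappa'_F-\kappa_F\|_1$.

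The group with $\mathcal A=\emptyset$ is $P$. Hence $\|P-P'\|_1\le\exp(\Sigma)-1$, which is at most $2\Sigma$ when $\Sigma\le1$. For $\Sigma>1$ the claim is trivial. □

**Lemma 5.** For each $b\ge0$ there is a constant $C_0$ with the following property. The number of connected simple graphs with $j\ge1$ links, cycle rank at least $b$, and nodes in a given set of size $Z\ge1$ is at most $C_0^{\,j}Z^{\,j+1-b}$.

*Proof.* Such a graph has $p\le\min\{Z,\,j+1-b\}$ nodes, and $p\le2j$. The number with $p$ nodes is at most

$$(3Z/p)^p(3p)^j\le3^{2j+1}Z^{\,j+1-b}p^{\,b-1}.$$

Sum over $p\le j+1$. □

#### Hiding a motif

We combine moment matching with the parity construction of Cai, Fürer and Immerman [13]. The parity condition below is close to Roberson's notion of an oddomorphism [14].

Fix a motif $H$ with $v$ nodes, a set $J$ of its links, and $0<\epsilon\le1$. Let $\mu_k^\pm$ give probability $2^{-k}\binom kj(1\pm\epsilon(-1)^j)$ to the point $j/(kv)$, for $0\le j\le k$. By finite differences, these two laws have equal moments below order $k$ and different $k$th moments.

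For $s\in\{\pm1\}^{E(H)}$, a *gadget* is built as follows.

- Each node $a$ of $H$ is replaced by a class of $d$ nodes.
- A node $i$ in class $a$ has a sign $y_{i,e}$ for each link $e$ at $a$. For $e\notin J$ the sign is $1$. The signs for $e\in J$ are uniform subject to having product $1$, independently over nodes.
- For $e=ab$, the weight between $i$ in class $a$ and $j$ in class $b$ has law $\mu_{k_e}^{\sigma}$, where $\sigma=s_ey_{i,e}y_{j,e}$. We say that this pair *lies over* $e$. These weights are independent given the signs, and all other weights are zero.

The weights are at most $1$ and the row sums are at most $d$. In an *even* gadget, $s$ is uniform subject to $\chi(s):=\prod_es_e=1$. In an *odd* gadget, $s$ is uniform subject to $\chi(s)=-1$.

Let $g_F^+$ and $g_F^-$ be the limiting expected densities of $F$ in the even and odd gadgets. They exist because the expected counts are polynomials in $d$ of degree at most $v(F)$. Put $\Delta^H_F=g^+_F-g^-_F$.

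**Lemma 6.** We have $\Delta^H_H\ne0$. If $F\not\cong H$ and $v(F)+k(F)\le v(H)+k(H)$, then $\Delta^H_F=0$.

*Proof.* Fix an injective map of $F$ into the gadget. Its contribution to the difference is twice the coefficient of $\chi(s)$ in its expected weight. Given the signs, a link $f$ lying over $e$ contributes $a_f+b_f\,s_ey_{i,e}y_{j,e}$, where $b_f=0$ if $k_f<k_e$.

A nonzero coefficient therefore requires every link $e$ of $H$ to lie under some $f$ with $k_f\ge k_e$. This forces $v(F)\ge v(H)$ and $k(F)\ge k(H)$. If both are equalities, the map induces an isomorphism $F\to H$.

For $F=H$, at least $d^v$ maps induce an isomorphism. The signs $y$ at each node multiply to $1$, so each of these maps contributes the same nonzero number $2\prod_fb_f$. □

**Lemma 7.** Let $I$ be a component of $J$, and let $F$ be a connected graph whose links lie over links of $I$. Suppose that

$$\mathbb E_y\prod_{ij\in F}s_{e}\,y_{i,e}\,y_{j,e},\qquad e\text{ the link under }ij,$$

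changes when one sign $s_{e_0}$ with $e_0\in I$ is reversed. Then every link of $I$ lies under a link of $F$, and $\beta(F)\ge\beta(I)$.

*Proof.* The expectation must be nonzero. So at each node $i$, the numbers of links of $F$ over the different links of $I$ at its class all have the same parity. Summing over a class shows that adjacent links of $I$ are covered with the same parity. The link $e_0$ is covered an odd number of times, so every link of $I$ is.

The parity condition also shows that the preimage of a subgraph of $I$ with even degrees has even degrees. Taking preimages is thus a linear injection from the cycle space of $I$ to that of $F$, over $\mathbb F_2$. □

**Lemma 8.** Let the scale be sparse, let $c=1$, and let $J$ be a nonempty set of rare links. For a sufficiently small constant $\epsilon$, the laws $P^\pm$ of the Poisson observations of an even and an odd gadget satisfy

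$$\|P^+-P^-\|_1\le CD^{v(J)}\rho^{k(J)}.$$

*Proof.* Write the Poisson mixtures of $\mu_k^\pm$ as $\nu_k\pm\delta_k$. The measure $\delta_k$ is a $k$th finite difference of $a\mapsto\mathrm{Poi}(\lambda a)$, whose $k$th derivative has norm at most $(2\lambda)^k$. Also $\|\delta_k\|_1\le\epsilon$. Hence

$$\|\delta_k\|_1\le\theta_k:=C_1\epsilon\rho^k .$$

Condition on the retained nodes. Given $s$, the law of the counts is a product over the components $I$ of $J$ and the links outside $J$. Call the factor for a component $P_{s,I}$. Since $P^+-P^-=2\,\mathbb E_s[\chi(s)P_s]$ with $s$ uniform, the conditional distance is at most $2\prod_I\xi_I$, where

$$\xi_I=\Big\|\mathbb E_s\Big[\prod_{e\in I}s_e\cdot P_{s,I}\Big]\Big\|_1\le1.$$

The $\xi_I$ depend on disjoint classes, so they are independent. It suffices to prove $\mathbb E\xi_I\le CD^{v(I)}\rho^{k(I)}$. Let $n_a$ be the number of nodes retained in class $a$. It is binomial with mean at most $2D$.

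*Suppose $D$ is bounded.* Condition also on $y$. The signed average then factors over links, and the factor for $e=ab$ has norm at most $n_an_b\theta_{k_e}$. Every positive integer moment of $n_a$ is $O(D)$, which gives the bound.

*Suppose $D\to\infty$.* Let $Z=\sum_{a\in V(I)}n_a$ and $\theta=\max_{e\in I}\theta_{k_e}$. Apply Lemma 4 to two sign vectors that differ at one link of $I$. By Lemma 7, a graph $F$ contributes only if it covers $I$ and has cycle rank at least $\beta(I)$. If it has $l$ more links than $I$, it contributes at most $2\theta^l\prod_{e\in I}\theta_{k_e}$. Lemma 5 then gives

$$\xi_I\le CZ^{v(I)}\rho^{k(I)}\sum_{l\ge0}(C_0Z\theta)^l .$$

The series is at most $2$ when $C_0Z\theta\le1/2$, and $\mathbb EZ^{v(I)}\le CD^{v(I)}$.

The links of $I$ are rare, so we can choose $\epsilon$ with $4vD\le1/(4C_0\theta)$ throughout the scale. Since $\mathbb E\exp(Z)\le\exp(4vD)$, we get

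$$\mathbb P(C_0Z\theta>1/2)\le\exp\big(-1/(4C_0\theta)\big)\le C\rho^{k(I)}.$$

On this event we use $\xi_I\le1$. □

#### Sparse networks

**Theorem 2. Classification at Sparse Scales.** Let $\mathcal F$ be a finite set of non-isomorphic motifs, and let $S=f\big((t_H)_{H\in\mathcal F}\big)$ with $f$ continuous. At a sparse scale, $S$ is Size Consistent if and only if there is a continuous function $g$ such that

$$\sup_w\big|S(w)-g\big((t_H(w))_{H\in\mathcal F\text{ visible}}\big)\big|\to0.$$

Moreover, $t_H$ is Size Inconsistent for every invisible $H$.

*Proof.* Sufficiency follows from Theorem 1. For necessity we may assume that $\mathcal F$ contains the edge.

*Step 1: the attainable densities.* Let $\Omega\subset\mathbb R^{\mathcal F}$ be the compact set of subsequential limits of density vectors of matrices that satisfy the two upper bounds in (1). We do not impose the normalization here.

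Every $x\in\Omega$ can be attained along the whole scale, on any prescribed number $M$ of nodes with $M/d\to\infty$. To see this, take a matrix from a late term $(N_0,d_0)$ whose densities are close to $x$. Replace each node by $\lfloor d/d_0\rfloor$ twins, take as many disjoint copies as fit, and pad with isolated nodes. In the limit the densities change by $O(1/d_0)$ if $d\to\infty$, and do not change if $d$ is constant. A diagonal choice proves the assertion. Taking disjoint unions now shows that $\Omega$ is convex.

For each invisible $H\in\mathcal F$, use the gadget with $J$ a witness and $\epsilon$ as in Lemma 8. For each visible $H$, use $J=\emptyset$. By the law of large numbers for disjoint gadgets, the vectors $g^\pm$ lie in $\Omega$. By Lemma 6, the differences $\Delta^H$, $H\in\mathcal F$, form a triangular basis of $\mathbb R^{\mathcal F}$. So $\Omega$ has nonempty interior, in analogy with the theorem of Erdős, Lovász and Spencer [15].

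The zero matrix has edge density $0$. Disjoint cliques of size $d+1$ and weight $K$ have limiting edge density $K>1$. Put

$$\Omega_1=\Omega\cap\{x_{\rm edge}=1\},\qquad O=\operatorname{int}\Omega\cap\{x_{\rm edge}=1\}.$$

Then $O$ is nonempty, convex and relatively open.

*Step 2: undetectable moves.* Fix an invisible $H\in\mathcal F$ and a point $x\in O$. For small $\eta>0$, the point $b=(x-\eta g^-)/(1-\eta)$ lies in the interior of $\Omega$.

Build two random matrices. Each consists of $\lfloor\eta N/(vd)\rfloor$ independent gadgets and a common deterministic part whose densities tend to $b$. The gadgets are odd in the first matrix and even in the second. The two density vectors converge in probability to $x$ and to $x+\eta\Delta^H$. Both limits have edge coordinate $1$, by Lemma 6.

Because $b$ is interior, $(\gamma^{-k(F)}b_F)_F\in\Omega$ for some $\gamma<1$. We can therefore choose the deterministic part to obey the upper bounds with $\gamma K$ in place of $K$. With high probability, dividing each matrix by its edge density then gives a population. This division does not change the law of a snapshot.

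By Lemmas 3 and 8, and since $N/d=n/D$, the two snapshot laws are at distance at most

$$C\eta\,nD^{v(J)-1}\rho^{k(J)}+o(1)\le C'\eta+o(1).$$

For small $\eta$, no test can distinguish them with vanishing error. So if $S$ is Size Consistent, then

$$f(x+\eta\Delta^H)=f(x)\qquad\text{for all }x\in O\text{ and all sufficiently small }\eta>0. \tag{6}$$

This fails for $S=t_H$, because $\Delta^H_H\ne0$. That proves the last assertion.

*Step 3: conclusion.* By Theorem 1, (6) applies to each visible density. Hence $\Delta^H$ vanishes on all visible coordinates whenever $H$ is invisible. These vectors are therefore a basis of the subspace $\mathcal L$ spanned by the invisible coordinates.

By (6), the continuous function $f$ has zero right derivative along each basis vector throughout $O$. It is thus locally constant, and hence constant, on each convex set $O\cap(x+\mathcal L)$.

If $x,x'\in\Omega_1$ and $x-x'\in\mathcal L$, move both points toward one point of $O$ and use continuity. This gives $f(x)=f(x')$. By compactness, $f$ agrees on $\Omega_1$ with a continuous function $g$ of the visible coordinates. Extend $g$ continuously. Every limit of population density vectors lies in $\Omega_1$, so the required supremum tends to zero. □

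#### Dense networks

At a dense scale the quantity in (2) is $n^{v(J)}\rho^{k(J)}$, which is multiplicative over the components of $J$. For connected $J$,

$$n^{v(J)}\rho^{k(J)}=n^{1-\beta(J)}\prod_{e\in J}n\rho^{k_e}, \tag{7}$$

and each factor $n\rho^{k_e}$ is bounded when $e$ is rare. Thus a motif is visible exactly when its rare links form a forest, each of whose trees $T$ satisfies $n^{v(T)}\rho^{k(T)}\to\infty$. Subtrees of such a tree satisfy the same condition.

A *limit model* is a symmetric measurable map $W$ from $[0,1]^2$ to probability laws on $[0,K]$. To sample it, draw independent uniform variables $z_i$, and then independent weights with laws $W(z_i,z_j)$. Let $W_k$ be the $k$th moment of $W$, and put $t_H(W)=\mathbb E\prod_{ab\in H}W_{k_{ab}}(z_a,z_b)$.

We use the following result of Lovász and Szegedy [3, Theorems 2.3 and 2.5]. Every sequence of dense populations with $N\to\infty$ has a subsequence converging to a limit model $W$. Along it, all $t_H$ converge to $t_H(W)$, and for each fixed $n$ the matrix $w[V]$ converges in law to the sample of $W$.

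The next lemma finds side information that is common to two models. It adapts the anchor method of Borgs, Chayes and Lovász [16].

**Lemma 9.** Let $h$ be the least rare multiplicity, and let $W,W'$ have the same visible densities. In each model one can attach a random *signature* $x_i$ to $z_i$, with the pairs $(z_i,x_i)$ independent and identically distributed, so that:

1. The signature has the same law in both models.
2. For $1\le k<h$, the value $W_k(z_1,z_2)$ is almost surely a function of $(x_1,x_2)$, and $W'_k$ gives the same function.
3. For each visible tree $T$ of rare links, the conditional expectation of $\prod_{ab\in T}W_{k_{ab}}(z_a,z_b)$ given the signatures is the same function in both models.

*Proof.* Draw independent uniform anchors $\zeta_{k,a}$, for $1\le k<h$ and $a\ge1$. Given the anchors and $z$, let the signature consist of independent bits $x^{k,a}$ with means $W_k(z,\zeta_{k,a})/K^k$.

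Let $\psi$ be an eigenfunction of the kernel $W_k$ with eigenvalue $\theta\ne0$. By the strong law of large numbers, almost surely

$$\frac1M\sum_{a\le M}x^{k,a}\psi(\zeta_{k,a})\to K^{-k}\theta\,\psi(z).$$

So, for almost every choice of anchors, all these eigenfunctions are almost surely functions of the signature. By the spectral expansion, $W_k(z_1,z_2)$ is then a function of $(x_1,x_2)$. Call such anchors good.

A *piece* is a single node, a single common link, or a visible tree of rare links. For each piece $T$, define a finite measure on tuples of signatures by

$$\int\varphi\,dM_T=\mathbb E\Big[\varphi\big((x_a)_{a\in V(T)}\big)\prod_{ab\in T}W_{k_{ab}}(z_a,z_b)\ \Big|\ \zeta\Big].$$

These measures are determined by their integrals against finite products of distinct bits. The integrals form a countable family of bounded functions of $\zeta$.

Up to a power of $K$, a mixed moment of this family is the density of a graph made of disjoint pieces joined to anchors by common links. Every component of this graph is visible or is a single node. The family therefore has the same law under $W$ and $W'$.

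The images of the two sets of good anchors are analytic sets of full measure under this law, so they intersect. Fix good anchors for the two models that give the same measures $M_T$. The one-node piece gives part 1. The functions in parts 2 and 3 are the Radon–Nikodym derivatives of the $M_T$ with respect to products of the signature law, so they agree. □

**Lemma 10.** Let $W,W'$ have the same visible densities at a dense scale. Sample $n$ nodes from each model, with Poisson counts at rate $\lambda=4\lceil cm\rceil/n^2$. For all sufficiently small $c$, the two laws satisfy $\limsup\|P-P'\|_1\le Cc$, where $C$ does not depend on $c$.

*Proof.* If no multiplicity is rare, all mixed moments of the sampled weights agree, and $P=P'$. Otherwise let $h$ be the least rare multiplicity. Then $\rho\to0$, and eventually $\lambda\le5c\rho$.

Couple the signatures of Lemma 9 to be equal, and condition on them. The $z_i$ remain independent. Let $\overline W_k(x_i,x_j)$ be the conditional expectation of $W_k(z_i,z_j)$ in the first model.

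We have $\mathrm{Poi}(\lambda a)=\sum_{k\ge0}(\lambda a)^k\omega_k$, where $\omega_k$ is the signed measure with generating function $(X-1)^k/k!$. In particular $\|\omega_k\|_1\le2^k$. Apply Lemma 4 with

$$\nu_{ij}=\sum_{k\ge0}\lambda^k\overline W_k\,\omega_k,\qquad \delta_{ij}=\sum_{k\ge h}\lambda^k(W_k-\overline W_k)\,\omega_k,\qquad \delta'_{ij}=\sum_{k\ge h}\lambda^k(W'_k-\overline W_k)\,\omega_k .$$

The measure $\nu_{ij}$ is a mixture of Poisson laws. The terms with $k<h$ cancel by part 2 of Lemma 9.

Expand $\kappa_F-\kappa'_F$ over the assignments of rare multiplicities to the links of $F$. If the resulting motif is visible, it is a tree. Its coefficient is then a combination of conditional densities of subforests, so it vanishes by part 3. An invisible motif of total multiplicity $k$ contributes at most $2(2K\lambda)^k$.

Consider the invisible terms with $j$ links and total multiplicity $k\ge hj$. There are at most $2^k$ ways to assign the multiplicities. Choose $B\ge1$ with $n\rho^h\le B$ throughout the scale.

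By Lemma 5, there are at most $C_0^jn^j$ graphs that contain a cycle, and $n^j\rho^k\le B^j$. There are at most $C_0^jn^{j+1}$ trees, and

$$n^{j+1}\rho^k=n(n\rho^h)^j\rho^{\,k-hj}.$$

By Dickson's lemma, the set of pairs $(j,k-hj)$ arising from invisible trees has finitely many minimal elements. The displayed quantity is bounded at each of them. It is therefore at most $B_1B^j$ for all invisible trees, with a single constant $B_1$.

Summing over $j\le k$ gives $\Sigma\le\sum_{k\ge1}(C'c)^k=O(c)$. Finally, average over the signatures. □

**Theorem 3. Classification at Dense Scales.** For an arbitrary statistic $S$ and a dense scale, the following are equivalent.

(a) $S$ is Size Consistent.

(b) Whenever two sequences of dense populations have sizes tending to infinity and satisfy $t_H(w_j)-t_H(w'_j)\to0$ for every visible $H$, they also satisfy $S(w_j)-S(w'_j)\to0$.

(c) For every $\varepsilon>0$ there is a polynomial $g$ in finitely many visible densities such that $|S(w)-g(w)|\le\varepsilon$ for all sufficiently large dense populations.

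*Proof.* (a) ⇒ (b). Suppose instead that $|S(w_j)-S(w'_j)|>2\varepsilon$ along a subsequence. Pass to a further subsequence with limit models $W$ and $W'$. These have the same visible densities.

By Lemma 10, choose $c$ so that their Poisson laws are eventually within total variation distance $1/10$. Fix one term $(n,m)$ of the scale that is late enough for this bound and for two more. First, the simulation in Lemma 3 fails with probability at most $1/10$ for every allowed population. Second, the estimator has error greater than $\varepsilon$ with probability at most $1/10$ for every allowed population.

Now let $j\to\infty$. The probability of each array of Poisson counts is a bounded continuous function of $w[V]$. By Scheffé's lemma, the Poisson laws from $w_j$ and $w'_j$ converge in total variation to those from $W$ and $W'$. For large $j$, the two snapshot laws are thus within total variation distance $1/2$. Yet the estimator falls in two disjoint intervals with probability at least $9/10$ each, a contradiction.

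(b) ⇒ (c). Let $\Omega$ be the compact set of limits of vectors of visible densities as $N\to\infty$, in the product topology. By (b), $S(w_j)$ is Cauchy whenever these vectors converge, and its limit depends only on the limiting vector. This defines a function on $\Omega$, which is continuous by a diagonal argument.

By the Stone–Weierstrass theorem, this function is within $\varepsilon/2$ of a polynomial $g$ in finitely many coordinates. If arbitrarily large populations had $|S-g|>\varepsilon$, a convergent subsequence would give a contradiction.

(c) ⇒ (a). By Theorem 1, each such polynomial is Size Consistent. Let $\varepsilon$ decrease to zero slowly enough along the scale. □

## 4 Network Statistics

### 4.1 Motif Densities

Let $k_{\min}(J)$ be the least multiplicity in $J$.

**Theorem 4. The Threshold of a Motif.** At every sparse or dense scale, $t_H$ is Size Consistent if and only if $\rho/\rho_H\to\infty$, where

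$$\rho_H=\max_{\emptyset\ne J\subseteq E(H)}\ \min\Big\{D^{-1/k_{\min}(J)},\ \big(nD^{v(J)-1}\big)^{-1/k(J)}\Big\}.$$

If $D\to\infty$, this is equivalent to $m/(nD\rho_H)\to\infty$.

*Proof.* The condition says that every $J$ either contains a common link or satisfies (2). This is visibility. When $D\to\infty$ we have $\rho_H\to0$, which gives the second form. By Theorems 1 and 2, it remains to treat an invisible $H$ at a dense scale.

Choose a connected witness $J$. For each $s$, form a limit model in which a node has a uniformly random class and gadget signs $y$. Let the weights be those of the gadget with $\epsilon=1$, plus a constant greater than $1/(K-1)$. After division by the mean, the weights are bounded away from $K$.

The shift preserves the matching of lower moments and the gap in the $k$th moment. So, as in Lemma 6, $t_H$ has a nonzero coefficient at $\chi(s)$. Hence there are two sign vectors, differing at one link of $J$, that give different values of $t_H$.

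Suppose these two models also differ in $t_F$. Expand $t_F$ as in Lemma 6 and apply Lemma 7. Then $F$ contains a connected set $F'$ of links that lies over $J$, covers $J$, and has $\beta(F')\ge\beta(J)$. Each link of $F'$ has multiplicity at least that of the link under it, so it is rare. By (7),

$$n^{v(F')}\rho^{k(F')}\le Cn^{v(J)}\rho^{k(J)}=O(1).$$

Thus $F$ is invisible. The two models therefore agree on every visible density, including the edge density.

Large samples from the two models, once normalized, are dense populations whose densities converge to those of the normalized models. They violate condition (b) of Theorem 3. □

**Table 2. Message thresholds when $D\to\infty$.** The density is Size Consistent exactly when $m$ divided by the entry tends to infinity.

| Motif | Threshold |
|---|---|
| One link of multiplicity $k$ | $(nD)^{1-1/k}$ |
| Tree with $j$ simple links | $n^{1-1/j}$ |
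| Cycle with $j$ simple links | $n^{1-1/j}D^{1/j}$ |
| 4-clique | $\min\{n,\ n^{5/6}D^{1/2}\}$ |

The first row agrees with the sample complexity of Rényi entropy of integer order [17].

Theorem 3 gives a simple picture for dense networks with $m\asymp n^\alpha$. For $0<\alpha<1$, the Size Consistent statistics are generated by the densities of simple trees with fewer than $1/(1-\alpha)$ links. In particular, for $\alpha\le1/2$ they are asymptotically constant. At $\alpha=1$ they are generated by all simple trees, whose densities determine a graphon up to fractional isomorphism [18]. For $\alpha>1$, every motif with simple links is visible.

### 4.2 Statistics Used for Anomaly Detection

**Clustering coefficient.** The global clustering coefficient is $t_{\rm triangle}/t_{\rm wedge}$, where a wedge is a path with two simple links.

**Claim 1.** If $D\to\infty$, the clustering coefficient is Size Consistent if and only if $m/(n^{2/3}D^{1/3})\to\infty$.

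Under this condition both motifs are visible. Cauchy–Schwarz gives $t_{\rm wedge}\ge1-K/d$, so the ratio can be estimated. Otherwise the whole triangle is a witness. With this witness, the constructions in Theorems 2 and 4 change the triangle density. They leave the wedge density fixed, because two links cannot cover three. □

**Probabilistic degree.** Following [1], consider the distribution over nodes of $\sum_jw_{ij}/d$.

**Claim 2.** Suppose $d\to\infty$. The averages of all continuous functions of the probabilistic degree are Size Consistent if and only if $\min\{D,m/n\}\ge n^{-o(1)}$.

The $j$th moment of this distribution is the density of a star with $j$ links, up to $O(1/d)$. That star is visible exactly when $n(D\rho)^j\to\infty$, and $D\rho=\min\{D,m/n\}$. The distribution is supported on $[0,K]$, so polynomial approximation completes the proof. □

**Triangle Probability.** In a dense population, the Triangle Probability of [1] is asymptotically a constant times $(|A^*|/N^2)^3\,t_{\rm triangle}$. Here $|A^*|$ is the number of nonzero cells.

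**Claim 3.** In the uniform sense of Definition 1, Triangle Probability is Size Inconsistent at every dense scale.

Spread the weight evenly over the pairs among $\lfloor\theta N\rfloor$ nodes, where $1/K<\theta^2<1$. Then move a fraction $1/N$ of the weight evenly onto all pairs. No limiting density changes, but $|A^*|$ grows by a factor tending to $\theta^{-2}$. This violates Theorem 3(b). □

Claim 3 does not contradict the convergence proved in [1] for a fixed population. It shows that the factor $|A^*|$ prevents that convergence from being uniform.

## 5 Anomaly Detection Process

Suppose two snapshots have possibly different scales, and $S$ is Size Consistent at both. Estimate $S$ from each, and flag an anomaly if the estimates differ by more than $\varepsilon/2$. The false positive rate tends to zero when the two populations have the same value of $S$. The false negative rate tends to zero when their values differ by at least $\varepsilon$.

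For dense limit models there is a converse. By Lemmas 3 and 10, a change that preserves all visible densities moves the law of a snapshot with $\lceil cm\rceil$ messages by at most $O(c)+o(1)$. For small $c$, no detector that ignores node identities has power much above its false positive rate.

### 5.1 Complexity Analysis

For a fixed motif, the sum (5) has at most $n^{v(H)}$ terms. The remaining step is to choose $\widehat u_k$ in the convex set $\mathcal C$. The cut norm may be replaced there by its semidefinite relaxation, which is within a constant factor of it [19]. The proof of Theorem 1 is unchanged, and an additive optimization error of $o(nD)$ is harmless. Every visible motif density can therefore be estimated in time polynomial in $n$ and $m$.

## 6 Conclusions

Under the bounds (1), visibility decides Size Consistency. It does so for all statistics at dense scales, and for continuous functions of finitely many motif densities at sparse scales. In these classes, a Size Consistent statistic is asymptotically determined by the densities that (5) estimates.

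Several cases remain open. At sparse scales we have not classified statistics that depend on infinitely many densities or on global structure. The bounds (1) exclude hubs whose traffic is an unbounded multiple of the average. Statistics that match node identities across snapshots, such as the Mass Shift of [1], require a separate analysis.
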